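# A dimension-free spectral criterion for measure-based and quadrature-based polynomial optimization on classical domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sphere, ball or simplex with the uniform measure, we prove that the first level at which Lasserre's measure-based bound for a polynomial $f$ falls below $t$ is determined by the first Dirichlet eigenvalue of $\{f<t\}$, in the natural spherical metric. The two-sided estimate holds up to factors polynomial in $\deg f$, and these factors do not depend on the dimension, on $t$, or on the coefficients of $f$. The sufficient condition extends to products of such domains, including the cube. On all these sets we obtain a dimension-free converse to the comparison between Lasserre's bound and minimization at the nodes of positive quadrature formulas, with a quadratic loss in the degree of exactness.

**2020 AMS subject classification:** 65D32, 90C23, 41A17, 58J50.

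**Keywords:** polynomial optimization, Lasserre measure-based hierarchy, positive quadrature, Dirichlet eigenvalue, dimension-free estimates.

## 1 Introduction

In [10], Lasserre approximated the minimum $f_{min}$ of a polynomial $f$ on a compact set $K$, carrying a probability measure $\mu$, by the numbers
$$f_d^{sos}=\min\Big\{\int_K f p^2\,d\mu:\ \deg p\le d,\ \int_K p^2\,d\mu=1\Big\}.$$
Martinez, Piazzon, Sommariva and Vianello [13] observed that sampling at quadrature nodes does at least as well. By a *positive formula of degree $r$* we mean a quadrature formula for $\mu$ with nodes in $K$ and positive weights, exact up to total degree $r$. Let $f_r^{worst}$ be the supremum, over all such formulas, of the least value of $f$ at the nodes. Their result reads as follows.

**Theorem 1 ([13]).** *If $\deg f\le k$, then $f_{min}\le f^{worst}_{2d+k}\le f_d^{sos}$.*

Much is known about these bounds when the problem is fixed and $d\to\infty$. The error is $O(1/d^2)$ on the cube, ball, simplex and sphere, and $O(\log^2d/d^2)$ on convex bodies; see [3], the survey [11], and [6] for the Gaussian measure. However, the attraction of the hierarchy is its polynomial size for fixed $d$ and growing dimension (cf. [13, Remark 3]). The known rates have constants that depend on the dimension, and they do not describe this regime.

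Two questions are therefore natural. Which values does level $d$ reach, for a given polynomial in any number of variables? Can Theorem 1 be reversed, uniformly in the dimension?

In the next section we answer the first question on spheres, balls and simplices, up to factors polynomial in $\deg f$. We answer the second, with a quadratic loss in the degree, on all products of these sets. The relevant quantity is the first Dirichlet eigenvalue of the sublevel set.

For a linear function on the sphere this connection is exact, and amounts to the covering bound for spherical designs [4]. On the Hamming cube, Dirichlet eigenvalues have been used to show that the translates of a set by the points of a design cover a large part of the space [5, 14]. In optimization one has to hit one prescribed set, which those arguments do not give.

The closest dimension-free result known to us is [16]. It shows that matching $\tilde O(k^2/\varepsilon^2)$ Gaussian moments determines the measure of every degree $k$ sublevel set within $\varepsilon$. Such an additive estimate does not detect sets of measure below $\varepsilon$, and it gives no necessary condition for an individual $f$.

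Our proofs borrow the comparison of a polynomial with its derivatives from Kane [7] and Kelley and Meka [8]. They also use Peetre's maximal function [17], the wave equation calculus of [2], and Ledoux's proof of Buser's inequality [12].

## 2 A spectral criterion for polynomial optimization

We call $(K,\mu)$ *simple* if it is one of the following images of a unit sphere with its uniform probability measure:

- the sphere $S^s$ itself, $s\ge1$;
- the unit ball of $\mathbb R^s$ with the Chebyshev weight $(1-|x|^2)^{-1/2}$ or with the Lebesgue measure, obtained from $S^s$ or $S^{s+1}$, respectively, by keeping $s$ coordinates;
- the standard simplex of $\mathbb R^s$ with the Lebesgue measure, obtained from $S^{2s+1}$ by $x_i=y_{2i-1}^2+y_{2i}^2$.

We call $(K,\mu)$ *classical* if it is a finite product of simple pairs. The cube, with the product Chebyshev or the Lebesgue measure, is an example.

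Rescale each sphere $S^{n_i}$ used in this construction to radius $\sqrt{n_i}$. Let $M$ be their product, $\sigma$ its uniform probability measure, $L=-\Delta$ its Laplacian, and $\pi:M\to K$ the resulting map. The dimension $N=\sum n_i$ lies between $\dim K$ and $3\dim K$. We write $\|\cdot\|$ for the norm of $L^2(\sigma)$, and set
$$\Lambda_d=d+\frac{d^2}N,\qquad \lambda_1(t)=\inf\Big\{\frac{\|\nabla u\|^2}{\|u\|^2}:\ u\ne0\text{ Lipschitz on }M,\ u=0\text{ where }f\circ\pi\ge t\Big\},$$
with $\inf\emptyset=\infty$. For a function $u$ on $K$, the integrand $|\nabla(u\circ\pi)|^2$ is $(|\nabla u|^2-(x\cdot\nabla u)^2)/N$ on the ball, and $\sum(1-x_i^2)(\partial_iu)^2$ on the Chebyshev cube. No condition is imposed on $\partial K$.

Throughout, $C$ and $c$ denote positive absolute constants, and $k,d,r\ge1$ are integers. Our main result is the following.

**Theorem 2.** *Let $(K,\mu)$ be classical, let $f$ be a polynomial of degree at most $k$, nonconstant on $K$, and let $t\in\mathbb R$.*

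*(i) If $\Lambda_d\ge Ck^2\log^2(2k)\,(1+\lambda_1(t))$, then $f_d^{sos}<t$. In particular, every positive formula of degree $2d+k$ has a node where $f<t$.*

*(ii) If $(K,\mu)$ is simple and $f_d^{sos}<t$, then $\lambda_1(t)\le Ck^9\Lambda_d$.*

*(iii) If every positive formula of degree $r$ has a node where $f<t$, then $\lambda_1(t)\le Ck^2r^2$.*

Thus, for a simple pair and $t>f_{min}$, the first level $d\ge1$ with $f_d^{sos}<t$ satisfies
$$c\,k^{-9}\,(1+\lambda_1(t))\ \le\ d+\frac{d^2}{N}\ \le\ Ck^2\log^2(2k)\,(1+\lambda_1(t)).$$

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$f_d^{sos}\le f_r^{worst}\qquad\text{whenever}\qquad \Lambda_d\ge Ck^4\log^2(2k)\,r^2 .$$
*Moreover, $\mu(f<f_d^{sos})\le Ck^2\log(2k)/\sqrt{\Lambda_d}$ for every $d$.*

If a small error in the value is allowed, the criterion holds with asymptotically exact constants. For a simple pair, $L$ acts on the $\mu$-orthogonal polynomials of degree $j$ by the eigenvalue $\Theta(j)$. Here $\Theta(s)=s(s+N-1)/N$, with $s$ replaced by $2s$ for the simplex. For real $s>0$ define
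$$f_s^{dir}=\inf\{t:\ \lambda_1(t)\le\Theta(s)\}.$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ such that, for every simple pair, every nonconstant $f$ of degree at most $k$ and every $d\ge C(\varepsilon)k$,*
$$f^{dir}_{(1+\varepsilon)d}-\varepsilon(f_{max}-f_{min})\ \le\ f_d^{sos}\ \le\ f^{dir}_{(1-\varepsilon)d}+\varepsilon(f_{max}-f_{min}).$$

**Remark 1.** Theorem 3 is meant for levels proportional to the dimension, where the error can be a fixed fraction of the range of $f$. Theorem 2 is the harder statement, because it allows no error in $t$. It applies even when $f$ is much smaller in modulus on $\{f<t\}$ than on the rest of $K$.

### 2.1 Auxiliary estimates

Until the proof of Theorem 3 we work on $M$. We replace $f$ by $(f-t)\circ\pi$, and double $k$ if necessary. Put $\Omega=\{f<0\}$, which we may assume nonempty, and write $\lambda_1=\lambda_1(t)$ and $\ell=\log(2k)$.

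A product of spherical harmonics of degrees $j_i$ has eigenvalue $\sum j_i(j_i+n_i-1)/n_i$. If $j=\sum j_i$, then
$$\max(j,j^2/N)\ \le\ \text{eigenvalue}\ \le\ j^2. \tag{1}$$
On a single sphere the eigenvalue is also at most $\Lambda_j$.

We use four known facts.

**(F1)** On $M$ one has $\mathrm{Ent}_\sigma(u^2)\le2\|\nabla u\|^2$ [1]. By hypercontractivity and (1), $\|g\|_q\le(q-1)^{k^2/2}\|g\|$ for $q\ge2$ and $\deg g\le k$. This extends to Hilbert-valued $g$ by Minkowski's inequality.

**(F2)** Since $M$ has nonnegative Ricci curvature, $\|h-e^{-\tau L}h\|_1\le\sqrt{2\tau}\,\|\nabla h\|_1$ for Lipschitz $h$ [1, 12].

**(F3)** A nonzero trigonometric polynomial $g$ of degree at most $j$, $j\ge1$, satisfies $|g|\le\eta\max|g|$ on a fraction at most $C\eta^{1/(2j)}$ of the period [15].

**(F4)** For smooth periodic $\Phi$ and $J\ge2$, $\|\Phi'\|_\infty\le2\|\Phi\|_\infty^{1-1/J}\|\Phi^{(J)}\|_\infty^{1/J}$ [9].

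**Random curves.** Call a probability measure $\rho=u^2\sigma$ *$B$-regular* if $u$ is Lipschitz, $\|\nabla u\|\le B$ and $B\ge1$.

Let $\gamma$ be a smooth random $2\pi$-periodic curve on $M$ with shift-invariant law. Assume that $\gamma(0)$ has law $\sigma$, and that $\mathbb E[(\gamma'(0)\cdot\xi)^2\mid\gamma(0)]\le H^2|\xi|^2$ for tangent vectors $\xi$, where $H\ge1$. Bounding a maximum by the mean plus the total variation gives
$$\mathbb E\max_\theta u(\gamma(\theta))^2\le1+4\pi HB\le14HB.$$
Suppose that, for every curve, an event $\mathcal E$ holds for at most a fraction $\alpha$ of its shifts. Averaging over shifts, we obtain
$$\mathbb E\big[u(\gamma(0))^2\,1_{\mathcal E}\big]\le14HB\alpha. \tag{2}$$

The *standard curve* is $\gamma(\theta)=x\cos\theta+v\sin\theta$. Here $x$ has law $\sigma$, and, given $x$, the components $v_i$ are independent and uniform among the vectors of length $\sqrt{n_i}$ orthogonal to $x_i$. Given $x$, for tangent $\xi$ we have
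$$\mathbb E(v\cdot\xi)^2=|\xi|^2,\qquad \mathbb E(v\cdot\xi)^4\le3|\xi|^4,\qquad \mathbb E|v\cdot\xi|\ge|\xi|/\sqrt3 . \tag{3}$$

**The derivatives of $f$.** Let $X_a$ run through the rotation fields $(y_\alpha\partial_\beta-y_\beta\partial_\alpha)/\sqrt{n_i}$, $\alpha<\beta$, of all the factors. They do not increase the degree, and $\sum(X_ag)^2=|\nabla g|^2$.

Let $D^jf=(X_{a_1}\cdots X_{a_j}f)_{a_1,\dots,a_j}$. By (1), $\|D^jf\|\le k^j\|f\|$. Hence, for $0<\delta\le1/(2k)$,
$$F_\delta=(\delta^jD^jf)_{j\ge0}$$
is a Hilbert-valued polynomial of degree at most $k$, with $\|F_\delta\|\le2\|f\|$. Using Hilbert–Schmidt norms,
$$|F_\delta|^2=f^2+\delta^2|\nabla F_\delta|^2,\qquad\text{and so}\qquad |F_\delta(y)|\le e^{\operatorname{dist}(x,y)/\delta}|F_\delta(x)|. \tag{4}$$
In particular $F_\delta$ has no zeros.

**Lemma 1.** *If $\rho$ is $B$-regular and $0<\delta\le1/(2k)$, then $\rho(|F_\delta|>2|f|)\le CkB\delta$.*

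**Proof.** We first recall why a real trigonometric polynomial $g$ of degree $j\le k$ satisfies $|g'|>s|g|$ on at most a fraction $4k/s$ of the period.

With $z=e^{i\theta}$, we have $g'/g=\frac i2\sum(z+z_l)/(z-z_l)$, where $z_l$ are the $2j$ zeros of $z^jg$. Separate the terms with $|z_l|<1$ and conjugate them. This gives $|g'/g|\le\max(|h_1|,|h_2|)$, where $h_1,h_2$ are holomorphic in the disc with nonnegative real parts, $h_i(0)\ge0$, and $h_1(0)+h_2(0)=2j$. The bounded harmonic function $\operatorname{Re}\,(h_i/(h_i+s))$ is nonnegative, and is at least $1/2$ where $|h_i|\ge s$. The claim follows from the mean value property.

Write $F=F_\delta$; its range is finite-dimensional. By (4), $|F(x)|>2|f(x)|$ implies $|\nabla F(x)|>|F(x)|/(2\delta)$. Fix such an $x$. By (3), Minkowski's inequality and the Paley–Zygmund inequality, $|\partial_vF|^2\ge|\nabla F|^2/2$ with probability at least $1/12$.

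Let $\zeta$ be an independent standard Gaussian vector in the span of the range of $F$, and put $g=\langle F,\zeta\rangle$. With probability at least $1/2$ over $\zeta$, both $|\partial_vg|\ge|\partial_vF|/2$ and $|g|\le2|F|$ hold at $x$. Thus $|\partial_vg|>|g|/(12\delta)$ with probability at least $1/24$. For each $\zeta$, apply (2) to this event on the standard curve, with $\alpha=48k\delta$. $\square$

The function $\chi_\delta=\max(-f,0)/|F_\delta|$ will serve as a cutoff. It vanishes outside $\Omega$, and by (4)
$$0\le\chi_\delta\le1,\qquad|\nabla\chi_\delta|\le2/\delta,\qquad \chi_\delta\ge\tfrac12\ \text{ on }\Omega\cap\{|F_\delta|\le2|f|\}. \tag{5}$$

**An envelope of $f$.** Put $m=C_0k^4$, where $C_0$ is a large absolute integer. For $\delta>0$ define
$$\omega_\delta(\tau)=\Big(1+\frac{\tau}{m\delta}\Big)^{2m},\qquad V_\delta(x)=\max_{y\in M}\frac{|f(y)|}{\omega_\delta(\operatorname{dist}(x,y))}.$$
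Then $V_\delta$ is positive and $V_\delta\ge|f|$. Since $\omega_\delta$ is increasing and submultiplicative,
$$V_\delta(y)\le\omega_\delta(\operatorname{dist}(x,y))V_\delta(x),\qquad|\nabla\log V_\delta|\le2/\delta. \tag{6}$$
Also,
$$V_\delta\le(\delta/\delta')^{2m}V_{\delta'}\qquad\text{for }\delta'\le\delta. \tag{7}$$

**Lemma 2.** *If $\rho$ is $B$-regular and $0<\delta\le c/(kB)$, then $\rho(V_\delta\le2|f|)\ge9/10$.*

**Proof.** Normalize $\|f\|=1$. We bound $f$ from below and its derivatives from above on a large set, and then interpolate.

*Step 1: a lower bound.* Put $H=2k+1$. Choose a random curve independently in each factor, as follows.

- If $n_i=1$, take $e^{i(\varphi\pm h\theta)}$, with independent uniform phase $\varphi$, sign, and $h\in\{1-H,\dots,H\}$.
- If $n_i\ge2$, take $\sqrt{n_i}\,(\sqrt{1-s^2}\,e_1+s\cos(H\theta)e_2+s\sin(H\theta)e_3)$. Here $(e_1,e_2,e_3)$ is a uniform orthonormal frame, and $s$ is independent of it and distributed as half the Euclidean distance between two independent uniform points of the unit sphere.

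The resulting curve $\gamma$ satisfies the hypotheses of (2). Given $\gamma(0)$, each component of $\gamma(\pi/H)$ is uniform on a regular $2H$-gon in the first case, and on the whole sphere in the second. Hence its conditional law has the same moments as $\sigma$ up to degree $4k$.

By (F1) and the Paley–Zygmund inequality, $\max|f\circ\gamma|\ge1/2$ with conditional probability at least $9^{-k^2}/2$. The trigonometric polynomial $f\circ\gamma$ has degree at most $kH$, so (2) and (F3) give
$$\rho(|f|\le\eta)\le C\,9^{k^2}HB\,(2\eta)^{1/(2kH)}.$$
Consequently $|f|\ge(2B)^{-Ck^4}$ outside a set of $\rho$-measure at most $0.03$.

*Step 2: an upper bound.* Extend $f$ to the ambient space as a polynomial harmonic in each block of variables. Let $\partial^jf$ be its tensor of ambient derivatives of order $j$, and put
$$G=|F_{1/(2k)}|+\sum_{j=0}^k|\partial^jf|/j!\,.$$
For such a block-harmonic polynomial $g$ of degree at most $k$, the tangential and the normal derivatives each contribute at most $k^2\|g\|^2$ to $\|\partial g\|^2$. The partial derivatives of $g$ are again block-harmonic. Thus $\|\partial^jf\|\le(2k)^j$.

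By (F1), $\|G\|_q\le q^{k^2}e^{3k}$. The set $A=\{G>q^{k^2}e^{3k+1}\}$ therefore has $\sigma(A)\le e^{-q}$. The entropy inequality and (F1) yield
$$\rho(A)\log(1/\sigma(A))\le\mathrm{Ent}_\sigma(u^2)+\log2\le3B^2.$$
With $q=100B^2$ we get $\rho(A)\le0.03$.

*Step 3: interpolation.* Take $C_0$ large and $c$ small, so that in particular $b_0=1/(2k\delta)\ge2B$. By Steps 1 and 2 and Lemma 1, on a set of $\rho$-measure at least $0.9$ we have
$$|F_\delta(x)|\le2|f(x)|,\qquad G(x)\le b_0^m|f(x)|.$$
Fix such an $x$. Since $\log|F_{b\delta}(x)|$ is convex in $\log b$, it follows that $|F_{b\delta}(x)|\le2b^m|f(x)|$ for $1\le b\le b_0$.

Given $y$, put $\tau=\operatorname{dist}(x,y)$ and $b=1+\tau/(m\delta)$. If $b\le b_0$, then (4) gives
$$|f(y)|\le e^{m(1-1/b)}|F_{b\delta}(x)|\le2b^{2m}|f(x)|.$$
If $b>b_0\ge2$, Taylor's formula in the ambient space gives
$$|f(y)|\le(1+\tau)^kG(x)\le(mb)^kb^m|f(x)|\le b^{2m}|f(x)|,$$
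because $m^k\le2^{m-k}$. Since $b^{2m}=\omega_\delta(\tau)$, we conclude that $V_\delta(x)\le2|f(x)|$. $\square$

Next we construct a polynomial approximation operator that respects weights such as $V_\delta$.

**Lemma 3.** *For each $\delta>0$ there is a function $T_\delta$ of $L$ that equals $1$ on eigenvalues at most $\delta^{-2}$ and $0$ on eigenvalues above $C\ell^2\delta^{-2}$, with the following property. If $W>0$ and $W(y)\le\omega_\delta(\operatorname{dist}(x,y))W(x)$ for all $x,y$, then*
$$\|WT_\delta u\|\le C\ell\|Wu\|,\qquad\|W\nabla T_\delta u\|\le\frac{C\ell^2}{\delta}\|Wu\|,\qquad\|W(u-T_\delta u)\|\le8\delta\|W\nabla u\|.$$
*The first two inequalities hold for $u\in L^2$, and the third for $u\in H^1$.*

**Proof.** With $\operatorname{sinc}z=(\sin z)/z$, let
$$\beta(\tau)=\prod_{j=1}^{3m}\operatorname{sinc}\frac{6\tau}{j\delta},\qquad a=\frac{12}\delta\sum_{j=1}^{3m}\frac1j,\qquad\kappa(\tau)=\beta(\tau)^2\,\frac{\sin2a\tau}{\pi\tau}.$$
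Note that $1/\delta\le a\le C\ell/\delta$.

For $z=6|\tau|/\delta$ we have $|\beta|\,z^j/j!\le1$ whenever $0\le j\le3m$. Therefore
$$|\beta|\Big(1+\frac z{6m}\Big)^{3m}\le|\beta|\sum_{j\le3m}\frac{(z/2)^j}{j!}\le2,\qquad\text{and hence}\qquad\int_{\mathbb R}|\beta(\tau)|\,\omega_\delta(|\tau|)\,d\tau\le8\delta.$$
Moreover $|\beta|\le1$ and $|\beta'|\le a/2$, which give
$$|\kappa|\le a|\beta|,\qquad|\kappa'|\le Ca^2|\beta|,\qquad|\tau\kappa|\le|\beta|.$$

The Fourier transform of $\kappa$ is the convolution of $1_{[-2a,2a]}$ with a probability density supported in $[-a,a]$. Thus
$$T_\delta=\int_{\mathbb R}\kappa(\tau)\cos(\tau\sqrt L)\,d\tau$$
has the required spectral properties.

Let $v$ be a smooth solution of $v_{ss}+Lv=0$, with energy density $e=v_s^2+|\nabla v|^2$. For $0\le s\le\tau$ put $\psi(x,s)=\max\{W(y)^2:\operatorname{dist}(x,y)\le\tau-s\}$. This function is Lipschitz, and $\psi_s+|\nabla\psi|\le0$ almost everywhere. Hence
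$$\frac d{ds}\int\psi e\,d\sigma=\int(\psi_se-2v_s\nabla\psi\cdot\nabla v)\,d\sigma\le0.$$
Together with time reversal, this proves
$$\int W^2e(\tau)\,d\sigma\le\omega_\delta(|\tau|)^2\int W^2e(0)\,d\sigma\qquad(\tau\in\mathbb R).$$

For smooth $u$, take first the initial data $(v,v_s)=(0,u)$. Then $T_\delta u=\int\kappa\,v_s=-\int\kappa'v$, and the first two inequalities follow. The initial data $(u,0)$ give
$$\|W(u-\cos(\tau\sqrt L)u)\|\le|\tau|\,\omega_\delta(|\tau|)\,\|W\nabla u\|.$$
Since $\int\kappa=1$, this proves the third inequality. The general case follows by density. $\square$

The last lemma turns an $L^1$ gradient estimate into an eigenvalue bound.

**Lemma 4.** *Suppose that $g$ is Lipschitz, $g\ge0$ outside $\Omega$, $\int g\,d\sigma<0$, and $\|\nabla g\|_1\le B\|g\|_1$ with $B\ge1$. Then $\lambda_1\le Ck^2B^2$.*

**Proof.** The negative part $g_-$ vanishes outside $\Omega$, and $\|\nabla g_-\|_1\le2B\|g_-\|_1$. For $s>0$ let $h_s=\min(1,(g_-/s-1)_+)$. Almost everywhere,
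$$\int_0^\infty h_s^2\,ds\ge g_-/2,\qquad\int_0^\infty|\nabla h_s|\,ds=|\nabla g_-|\log2.$$
Hence some $h=h_s$ satisfies $\|\nabla h\|_1<4B\|h\|^2$.

Put $v=e^{-\tau L}h$, where $\sqrt{2\tau}=1/(16B)$. Since $0\le h,v\le1$, (F2) gives $\|v-h\|^2\le\|v-h\|_1\le\|h\|^2/4$. It follows that $\|v1_\Omega\|\ge\|h\|/2\ge\|v\|/2$. By the spectral theorem, $\|\nabla v\|\le16B\|h\|\le32B\|v\|$.

Thus $\rho=v^2\sigma/\|v\|^2$ is $32B$-regular, and $\rho(\Omega)\ge1/4$. For $\delta=c/(kB)$, Lemma 1 gives $\rho(|F_\delta|>2|f|)\le1/8$. By (5),
$$\|\chi_\delta v\|^2\ge\|v\|^2/32,\qquad\|\nabla(\chi_\delta v)\|\le CkB\|v\|.$$
Now use $\chi_\delta v$ as a test function for $\lambda_1$. $\square$

### 2.2 Proofs of the main results

**Proof of Theorem 2(i).** The fibres of $\pi$ are the orbits of a compact group of isometries of $M$, namely a product of copies of $O(1)$ and $O(2)$ acting on blocks of coordinates. An invariant polynomial is a polynomial in the unaffected coordinates and the squared norms of those blocks. Hence an invariant polynomial of degree at most $d$ on $M$ is the lift of a polynomial of degree at most $d$ on $K$.

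Choose a test function $u$ with $\|u\|=1$ and $\|\nabla u\|\le B=\sqrt{1+\lambda_1}$. Replace it by the square root of the group average of $u^2$. This does not increase the energy, so we may assume that $u$ is invariant.

Put $\delta=c/(kB)$ as in Lemma 2, and define
$$V=V_\delta,\qquad h=u/\sqrt V,\qquad p=T_{\delta/100}\,h.$$
All three functions are invariant. The polynomial $p$ involves only eigenvalues at most $Ck^2\ell^2(1+\lambda_1)$. If the constant in the hypothesis is large enough, these are at most $\Lambda_d/2$. Then $\deg p\le d$ by (1).

Since $h$ vanishes outside $\Omega$, Lemma 2 gives
$$A^2:=-\int fh^2\,d\sigma=\int\frac{|f|}{V}u^2\,d\sigma\ge0.45.$$
By (6), $\|\sqrt V\nabla h\|\le B+1/\delta\le2/\delta$. Lemma 3, with $W=\sqrt V$, then yields
$$\eta:=\|\sqrt V(p-h)\|\le0.16<A/3.$$
As $|f|\le V$, we obtain
$$\int fp^2\,d\sigma\le-A^2+2A\eta+\eta^2<0. \tag{8}$$
This proves $f_d^{sos}<t$. The statement on nodes follows from Theorem 1. $\square$

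For the other two parts, let $g$ be a polynomial and $\gamma$ the standard curve. Define
$$\Phi(\theta)=\mathbb E\big[\operatorname{sign}\big((g\circ\gamma)'(0)\big)\,g(\gamma(\theta))\big].$$
By (3) and shift invariance,
$$\|\nabla g\|_1\le\sqrt3\,\Phi'(0),\qquad\|\Phi^{(j)}\|_\infty\le\mathbb E|(g\circ\gamma)^{(j)}(0)|\quad(j\ge0). \tag{9}$$
In particular $\|\Phi\|_\infty\le\|g\|_1$.

**Proof of Theorem 2(ii).** Here $M$ is a single sphere. There is a polynomial $p$ of degree at most $2d$ on $M$ such that $g=fp^2$ has negative integral. Clearly $g\ge0$ outside $\Omega$. By Lemma 4, it suffices to prove
$$\|\nabla g\|_1\le Ck^3\sqrt{\ell\Lambda_d}\,\|g\|_1. \tag{10}$$
Put $\delta=1/(2\sqrt{\Lambda_d})$, $V=V_\delta$ and $T=T_\delta$, so that $Tp=p$. Normalize $\int Vp^2\,d\sigma=1$.

*Step 1: a crude lower bound for $\|g\|_1$.* By (6) and Lemma 3, the measure $\rho=Vp^2\sigma$ is $B$-regular with $B=C\ell^2/\delta$. Apply Lemma 2 at the scale $\delta'=c/(kB)\le\delta$, and then use (7). This gives
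$$\|g\|_1=\int\frac{|f|}V\,d\rho\ge0.45\,(\delta'/\delta)^{2m}\ge e^{-J},\qquad J=\lceil Ck^4\ell\rceil\ge2. \tag{11}$$

*Step 2: writing $g$ as a sum of products.* Let
$$E_i=\{2^{i-1}<V\le2^i\},\qquad\alpha_i^2=\rho(E_i),\qquad p_i=T(p1_{E_i}).$$
Only finitely many $E_i$ are nonempty, and $\sum p_i=p$. Lemma 3, with $W=1$ and with $W=V$, gives
$$\|p_i\|\le C\ell\,2^{-i/2}\alpha_i,\qquad\|fp_i\|\le C\ell\,2^{i/2}\alpha_i.$$
In $g=\sum_{i,j}fp_ip_j$, attach $f$ to the factor with the smaller index. We obtain a finite representation
$$g=\sum_\nu Q_\nu R_\nu,\qquad\sum_\nu\|Q_\nu\|\,\|R_\nu\|\le C\ell^2\sum_{i,j}2^{-|i-j|/2}\alpha_i\alpha_j\le C\ell^2. \tag{12}$$
By Lemma 3, (1) and the inequality $\Lambda_{j+k}\le2\Lambda_j+2\Lambda_k$, all the polynomials $Q_\nu,R_\nu$ involve only eigenvalues at most $S=Ck^2\Lambda_d$.

*Step 3: derivatives along the standard curve.* Let $Q=\sum Q_j$ be such a polynomial, expanded in spherical harmonics. By the Funk–Hecke formula,
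$$\mathbb E[Q(\gamma(\theta))Q(\gamma(0))]=\sum_j\|Q_j\|^2G_j(\cos\theta),$$
where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$ (the Chebyshev polynomial if $N=1$). Its zeros $z_l$ lie in $(-1,1)$, and
$$\sum_l\frac1{1-z_l}=G_j'(1)=\frac{j(j+N-1)}N\le S.$$
By Bernoulli's inequality,
$$\frac{\cosh s-z_l}{1-z_l}=1+\frac{2\sinh^2(s/2)}{1-z_l}\le\big(\cosh^2(s/2)\big)^{2/(1-z_l)}\le e^{s^2/(2(1-z_l))}.$$
Evaluating the covariance above at an imaginary argument therefore gives
$$\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\,\mathbb E|(Q\circ\gamma)^{(j)}(0)|^2\le e^{Ss^2/2}\|Q\|^2.$$
The choice $s^2=2j/S$ shows that $\mathbb E|(Q\circ\gamma)^{(j)}(0)|^2\le(2ejS)^j\|Q\|^2$.

Now Leibniz's rule, the Cauchy–Schwarz inequality, (12) and (11) give
$$\mathbb E|(g\circ\gamma)^{(J)}(0)|\le C\ell^2\,2^J(2eJS)^{J/2}\le\big(C\sqrt{JS}\big)^J\|g\|_1.$$
Finally, (9) and (F4) give $\|\nabla g\|_1\le C\sqrt{JS}\,\|g\|_1$, which is (10). $\square$

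**Proof of Theorem 2(iii).** If $\Omega=M$, then $\lambda_1=0$. Otherwise, consider the vectors of moments up to degree $r$ of the point masses on the compact set $K\setminus\pi(\Omega)$. Their convex hull is compact. It does not contain the moment vector of $\mu$, since that would give a positive formula with no node in $\pi(\Omega)$.

By separation, there is a polynomial of degree at most $r$ that is nonnegative on $K\setminus\pi(\Omega)$ and has negative integral. Let $g$ be its lift to $M$. Then $\Phi$ is a trigonometric polynomial of degree at most $2r$. Bernstein's inequality and (9) give $\|\nabla g\|_1\le2\sqrt3\,r\|g\|_1$, and Lemma 4 applies. $\square$

**Proof of Corollary 1.** For each $t>f_r^{worst}$, part (iii) gives $\lambda_1(t)\le Ck^2r^2$, and part (i) then gives $f_d^{sos}<t$. This proves the first assertion.

For the second, take $t=f_d^{sos}$, and apply Lemma 1 with $\rho=\sigma$ and $\delta=c\,\sigma(\Omega)/k$. By (5),
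$$\|\chi_\delta\|^2\ge\sigma(\Omega)/8,\qquad\|\nabla\chi_\delta\|^2\le4\sigma(\Omega)/\delta^2.$$
Hence $\lambda_1(t)\le Ck^2/\sigma(\Omega)^2$. The hypothesis of (i) must fail for this $t$, so $\Lambda_d\le Ck^4\ell^2/\sigma(\Omega)^2$. $\square$

**Proof of Theorem 3.** We return to the original $f$, normalized so that $f_{min}=0$ and $f_{max}=1$. Functions on $K$ are identified with invariant functions on $M$, and degrees are taken on $K$.

*Upper bound.* Let $t>f^{dir}_{(1-\varepsilon)d}$. There is an invariant $u$ that vanishes where $f\ge t$, with $\|u\|=1$ and $\|\nabla u\|^2\le\Theta((1-\varepsilon/2)d)$. Expand $u=\sum u_j$ in orthogonal polynomials. Since $\Theta$ is convex and increasing, $\sum j\|u_j\|^2\le(1-\varepsilon/2)d$. Thus the degrees $j\le(1-\varepsilon/4)d$ carry mass at least $\varepsilon/4$.

Put $\eta=\varepsilon^2/8$. By Jackson's theorem there is a polynomial $P$, of degree at most $J=J(\varepsilon)$, with
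$$(y-t)_+\le P(y)\le(y-t)_++\eta\qquad\text{on }[0,1].$$
Split the degrees into consecutive blocks of length $s=\lfloor\varepsilon d/4\rfloor$, with a uniformly random offset. Let $u^b$ be the block components of $u$.

Multiplication by $P(f)$ has norm at most $2$ and couples only degrees at distance at most $Jk$. For $s\ge Jk$, the cross terms between blocks therefore have total expected modulus at most $4Jk/s$. If $C(\varepsilon)$ is large, some offset gives
$$\sum_b\int P(f)(u^b)^2\,d\mu\le\eta+4Jk/s\le2\eta.$$
Every term is nonnegative, and the blocks of degree at most $d$ carry mass at least $\varepsilon/4$. One of them has Rayleigh quotient at most $8\eta/\varepsilon=\varepsilon$. Since $f\le t+P(f)$, we get $f_d^{sos}\le t+\varepsilon$.

*Lower bound.* Let $t=f_d^{sos}$, and let $p$ attain this value, with $\|p\|=1$. By Markov's inequality, $p^2\mu$ gives mass at least $\varepsilon/4$ to $\{f\le t+\varepsilon/3\}$.

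Let $\chi$ be a translate of a fixed smooth function, equal to $1$ on $(-\infty,t+\varepsilon/3]$ and to $0$ on $[t+\varepsilon,\infty)$. Then $u=\chi(f)p$ has $\|u\|\ge\sqrt\varepsilon/2$. Given $\eta>0$, choose $P$ of degree at most $J=J(\varepsilon,\eta)\ge1$ with $|P-\chi|+|P'-\chi'|\le\eta$ on $[0,1]$.

The difference $e=u-P(f)p$ satisfies $\|e\|\le\eta$. Using $p\nabla f=\nabla(fp)-f\nabla p$, we also find $\|\nabla e\|\le3\eta\sqrt{\Theta(d+k)}$. Hence
$$\|\nabla u\|\le\sqrt{\Theta(d+Jk)}\,(\|u\|+4\eta).$$
If $Jk\le\varepsilon d/2$, then $\Theta(d+Jk)\le\frac{1+\varepsilon/2}{1+\varepsilon}\,\Theta((1+\varepsilon)d)$, because $\Theta(s)/s$ increases. Choosing $\eta$ small in terms of $\varepsilon$, we conclude that $\lambda_1(t+\varepsilon)\le\Theta((1+\varepsilon)d)$. $\square$

**Remark 2.** The factor $k^2\log^2(2k)$ in Theorem 2(i) is optimal up to the logarithms. On the circle, let $k=2j+1$, $d\ge j\ge1$, $n=d+j$ and $\vartheta=j/(10n)$. Consider
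$$f=\big((1-\cos\theta)^{2j}+\eta\big)(\cos\vartheta-\cos\theta),\qquad\eta>0.$$
Then $\lambda_1(0)=(\pi/2\vartheta)^2\le Cd^2/k^2$.

If $p\ne0$ has degree at most $d$, then $q=(1-\cos\theta)^jp$ has degree at most $n$ and a zero of order $2j$ at the origin. Taylor's formula and Bernstein's inequality give $|q|\le(e/10)^{2j}\max|q|$ for $|\theta|\le2\vartheta$. Since $\max q^2\le(2n+1)\|q\|^2$, this arc carries less than half of the mass of $q^2$. Therefore
$$\int(1-\cos\theta)q^2\,d\mu\ge\sin^2\vartheta\,\|q\|^2>(1-\cos\vartheta)\|q\|^2.$$
By finite dimensionality, $f_d^{sos}>0$ for small $\eta$, although $\Lambda_d\ge ck^2(1+\lambda_1(0))$.

**Remark 3.** Theorem 2(i) also applies to the normalized restriction of $\mu$ to any compact $K'\subset K$ of positive measure, such as the polygons considered in [13]. One defines $\lambda_1(t)$ using test functions that also vanish outside $\pi^{-1}(K')$. Estimate (8) then remains valid for the integral over $\pi^{-1}(K')$.

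**Conclusions.** On spheres, balls and simplices, the level that Lasserre's hierarchy needs to pass a given value is governed by one Dirichlet eigenvalue, up to factors polynomial in $\deg f$, in every dimension. On their products, any value guaranteed by all positive formulas of degree $r$ is reached at a level of order $r^2$ times a polynomial in $\deg f$.

Several points remain open. We do not know whether this square can be removed, and we do not claim that the exponent $9$ in Theorem 2(ii) is optimal. For the cube, the necessary condition supplied by Theorem 1 and Theorem 2(iii) is only $\lambda_1(t)\le Ck^2(d+k)^2$. No two-sided criterion is proved here for general convex bodies.

## References

[1] D. Bakry, I. Gentil and M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[2] J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982), 15–53.

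[3] E. de Klerk and M. Laurent, Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere, Math. Program. 193 (2022), 665–685.

[4] G. Fazekas and V.I. Levenshtein, On upper bounds for code distance and covering radius of designs in polynomial metric spaces, J. Combin. Theory Ser. A 70 (1995), 267–288.

[5] J. Friedman and J.-P. Tillich, Generalized Alon–Boppana theorems and error-correcting codes, SIAM J. Discrete Math. 19 (2005), 700–718.

[6] S. Gribling, I. Klep and P. Kumar, Convergence rates for Lasserre's upper-bound hierarchy on $\mathbb R^d$ with Gaussian measure, arXiv:2610.22030.

[7] D.M. Kane, A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions, arXiv:1204.0543.

[8] Z. Kelley and R. Meka, Random restrictions and PRGs for PTFs in Gaussian space, arXiv:2103.14134.

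[9] A.N. Kolmogorov, On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval, Amer. Math. Soc. Transl. 4 (1949).

[10] J.B. Lasserre, A new look at nonnegativity on closed sets and polynomial optimization, SIAM J. Optim. 21 (2011), 864–885.

[11] M. Laurent and L. Slot, An overview of convergence rates for sum of squares hierarchies in polynomial optimization, arXiv:2408.04417.

[12] M. Ledoux, A simple analytic proof of an inequality by P. Buser, Proc. Amer. Math. Soc. 121 (1994), 951–959.

[13] A. Martinez, F. Piazzon, A. Sommariva and M. Vianello, Quadrature-based polynomial optimization, Optim. Lett. 14 (2020), 1027–1036.

[14] M. Navon and A. Samorodnitsky, Linear programming bounds for codes via a covering argument, Discrete Comput. Geom. 41 (2009), 199–207.

[15] F.L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994), 663–717.

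[16] Near-optimal independence for fooling Gaussian PTFs, preprint, arXiv:2612.47788.

[17] J. Peetre, On spaces of Triebel–Lizorkin type, Ark. Mat. 13 (1975), 123–130.
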